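# On the Contractibility of Efficient Sets in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pointed convex cones $C\subset\mathbb R^n$, closed or not, for which the efficient set $E(A|C)$ of every nonempty compact convex set $A$ is contractible. The criterion concerns the faces of codimension at least two of the closures of the linear sections of $C$. If it holds, contractibility extends to all closed convex sets having a bounded $\overline C$-section. If it fails, some compact convex set of dimension at most four has an efficient set which is not even simply connected. In particular, for a closed pointed convex cone with nonempty interior, the weakly efficient sets of all nonempty compact convex sets are contractible if and only if the cone has no face of dimension between $2$ and $n-2$. For the Pareto cone $\mathbb R^n_+$ this means $n\le 3$. Finally, every connected finite simplicial complex is homotopy equivalent to the efficient set of a finite-dimensional compact convex set with respect to a convex cone with pointed closure.

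## 1. Efficient Sets beyond the Plane

All cones in this paper contain the origin. A convex cone $C\subset\mathbb R^n$ is *pointed* if $C\cap(-C)=\{0\}$. The *efficient set* of $A\subset \mathbb R^n$ is
$$E(A|C)=\{x\in A:\ (x-A)\cap C=\{0\}\}.$$
For a convex cone $K\neq\mathbb R^n$ with nonempty interior, the *weakly efficient set* is $E^w(A|K)=E(A|\operatorname{int}K\cup\{0\})$. Thus weak efficiency is efficiency for a particular pointed cone, which is in general not closed.

In the plane, closedness of the cone plays no role. Extending results of Luc [5, 6], Huy, Phuong and Yen [4], and Huy [3], Phu proved the following.

**Theorem 1.** [8] *Let $A\subset\mathbb R^2$ be closed and convex, let $C\ne\{0\}$ be a pointed convex cone, and let $A\cap(a-C)$ be bounded for some $a\in A$. Then $E(A|C)$ is homeomorphic to a nonempty closed interval.*

In higher dimensions the natural counterpart of this conclusion is contractibility. It was established by Peleg [7] for the orthant and by Luc for more general closed cones; see also Bitran and Magnanti [1] for connectedness.

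**Theorem 2.** [5, 6] *Let $A\subset\mathbb R^n$ be nonempty, compact and convex, and let $K$ be a closed pointed convex cone with nonempty interior. Then $E(A|K)$ is contractible and $E^w(A|K)$ is arcwise connected.*

Theorem 2 does not say whether $E^w(A|K)$ is contractible, and we know of no earlier answer to this question. Nor does it cover the general cones of Theorem 1. Our aim is to decide exactly which cones give contractible efficient sets.

Call $G$ a *ridge* of $C$ if there is a linear subspace $V\subset\mathbb R^n$ such that
$$G\text{ is a face of }\overline{C\cap V}\quad\text{and}\quad \dim G\le\dim V-2 .$$
Call a two-dimensional convex cone $\Gamma$ a *gap* of $C$ if $\Gamma\cap C=\{0\}$. We use the following conditions on $C$ and on $A$.

(R) *No ridge of $C$ contains a line or a gap.*

(B) *$A$ is closed and convex, and $A\cap(a-\overline C)$ is bounded for some $a\in A$.*

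Our main result is the next theorem. Simply connected spaces are understood to be arcwise connected.

**Theorem 3.** *For a pointed convex cone $C\subset\mathbb R^n$, the following are equivalent.*

(i) *$E(A|C)$ is nonempty and contractible for every $A$ satisfying* (B).

(ii) *$E(A|C)$ is simply connected for every nonempty compact convex set $A$ with $\dim A\le4$.*

(iii) *$C$ satisfies* (R).

Condition (R) holds for all closed pointed convex cones. It holds for all pointed convex cones in the plane, where the only possible ridge is $\{0\}$. In $\mathbb R^3$ it holds whenever $\overline C$ is pointed, since ridges have dimension at most one.

In general, (R) can be checked without looking at all subspaces. A *facet* is a proper face of codimension one in the ambient space.

**Proposition 4.** *Condition* (R) *holds if and only if no face of $\overline C$ of dimension at most $n-2$ contains a line or a gap and, for each facet $G$ of $\overline C$, the cone $C\cap\operatorname{span}G$ satisfies* (R) *in $\operatorname{span}G$.*

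*Proof.* Necessity is clear. Conversely, put $K=\overline C$ and let $G'$ be a ridge belonging to $V$. Let $G$ be the smallest face of $K$ containing $K\cap V$, so that $V$ meets $\operatorname{ri}G$. If $\dim G\le n-2$, we are done because $G'\subset G$. If $G$ is a facet, then $V\subset \operatorname{span}G$, since otherwise $V$ would meet $\operatorname{int}K$; so the second assumption applies.

If $G=K$, then $\overline{C\cap V}=K\cap V$. Let $G''$ be the smallest face of $K$ containing $G'$. Then $V$ meets $\operatorname{ri}G''$ and $G'=G''\cap V$. Hence $\dim G'\ge\dim V+\dim G''-n$, which gives $\dim G''\le n-2$. ∎

If $C=\operatorname{int}K\cup\{0\}$, every proper face of $K$ meets $C$ only at $0$. Moreover, the smallest face of $K$ is its lineality space. Theorem 3 and Proposition 4 therefore give the following.

**Corollary 5.** *Let $K\ne\mathbb R^n$ be a closed convex cone with nonempty interior. If $K$ is a halfspace, or if $K$ is pointed and has no face $G$ with $2\le\dim G\le n-2$, then $E^w(A|K)$ is contractible for every $A$ satisfying* (B) *with $\overline C=K$. In all other cases there is a nonempty compact convex set $A$ of dimension at most four for which $E^w(A|K)$ is not simply connected.*

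So weakly efficient sets of compact convex sets are always contractible for $\mathbb R^3_+$ and for Lorentz cones. This fails for every pointed solid polyhedral cone in dimension $n\ge4$, and for the cones of positive semidefinite matrices of order at least three.

For $\mathbb R^4_+$ an explicit example is available. Consider the closed sine curve
$$Y=\{(\sin(1/s),s):0<s\le1\}\cup\big([-1,1]\times\{0\}\big),\tag{1}$$
and let $A$ be the convex hull of the segments joining $(s^2,(1-s)^2,q,-q)$ to $(s^2,(1-s)^2,2,2)$, for $(q,s)\in Y$. Minimizing nonzero nonnegative linear forms shows that $E^w(A|\mathbb R^4_+)$ is the union of these segments and the convex set $A\cap\{x_3+x_4=0\}$. Its two open parts given by $x_3+x_4>0$ and $x_3+x_4<4$ are arcwise connected. Their intersection is homeomorphic to $Y\times(0,1)$, which is not. By the Mayer–Vietoris sequence, the first singular homology group of $E^w(A|\mathbb R^4_+)$ is nonzero.

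When $\overline C$ is pointed and (B) holds, $E(A|C)$ is still arcwise connected (Section 3, Step 1). Among homotopy types of finite complexes, this is the only restriction.

**Theorem 6.** *For each $d\ge1$ there are a compact convex set $A\subset\mathbb R^{2d+3}$ and a closed pointed convex cone $K\subset\mathbb R^{2d+3}$ with the following property. For every nonempty connected open set $N\subset\mathbb R^d$ there is a convex cone $C$ with $\overline C=K$ such that $E(A|C)$ is homotopy equivalent to $N$. In particular, every connected finite simplicial complex occurs up to homotopy, for suitable $d$.*

We use standard facts on faces and relative interiors from [9]. In particular, $\operatorname{ri}\overline{C\cap V}\subset C$; and if $G$ is the smallest face containing a convex set $D$, then $\operatorname{ri}D\subset\operatorname{ri}G$. A subset $F\subset A$ is called *lower* if $A\cap(F-C)\subset F$. In that case
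$$E(F|C)=F\cap E(A|C).\tag{2}$$

## 2. Proof of Theorem 3: Sufficiency of (R)

We prove (iii)⇒(i). As in [7] and [5], we deform the identity of the efficient set into a map that extends over a convex set. Here the deformation moves a point $x$ towards a strictly convex cap of $x-\overline C$ which recedes from $x$.

*Step 1: Reduction.* We use induction on $n$. We may assume that $C\neq\{0\}$ and $\operatorname{int}A\ne\emptyset$, since (R) passes to linear sections.

Suppose $\overline C$ contains a line. Its lineality space $L$ is a face, so $\dim L\ge n-1$ by (R). Also $\overline C\ne L$, because $C$ is pointed. Hence $\overline C$ is a halfspace $\{u\ge0\}$. By (B), the set $F$ of minimizers of $u$ on $A$ is nonempty and compact. Since $E(A|C)=E(F|C\cap L)$, the induction hypothesis applies.

From now on $\overline C$ is pointed. Choose coordinates $c=(c',c_n)$ such that $c_n>|c'|$ on $\overline C\setminus\{0\}$, and put
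$$\varphi(c)=\sqrt{c_n^2-|c'|^2}.$$
This function is positively homogeneous and positive on $\overline C\setminus\{0\}$. It satisfies $\varphi(c+\tilde c)\ge\varphi(c)+\varphi(\tilde c)$ on $\overline C$, strictly if $c,\tilde c$ are linearly independent.

By (B), the recession cone of $A$ meets $-\overline C$ only at $0$. Hence
$$\{(y,c)\in A\times\overline C:\ |y+c|\le r\}\ \text{ is compact for every } r.\tag{3}$$

*Step 2: Nearest points.* Let $A$ be any set satisfying (B), and let $K$ be a closed convex cone with $\{0\}\ne K\subset\overline C$. For $x\in A$ and $t>0$ put
$$\Sigma(K,t)=\{c\in K:\varphi(c)=t\},$$
$$d_K(x,t)=\min\{|y+c-x|:\ y\in A,\ c\in K,\ \varphi(c)\ge t\}.$$
The set $\Sigma(K,t)=t\,\Sigma(K,1)$ is compact, and the minimum exists by (3). If $d_K(x,t)=0$, then $x-A$ meets $\Sigma(K,t)$, because $x-A$ is convex and contains $0$.

Suppose $d_K(x,t)>0$, and let $(y,c)$ be a minimizing pair. The vector $v=y+c-x$ is the element of least norm in a convex set, so it does not depend on the pair. The form $\langle v,\cdot\rangle$ attains its minimum over $A$ at $y$, and its minimum over $K\cap\{\varphi\ge t\}$ at $c$. Moreover,
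$$\langle v,c\rangle=|v|^2+\langle v,x-y\rangle>0 .$$
Therefore $\langle v,\cdot\rangle>0$ on $K\setminus\{0\}$, $y\in E(A|K)$, and $\varphi(c)=t$. The pair is unique, since the midpoint of two different pairs would be a minimizing pair with $\varphi(c)>t$. Writing $y=y_K(x,t)$, we have
$$y_K(x,t)\in E(A|K),\qquad \operatorname{dist}\big(x-y_K(x,t),\Sigma(K,t)\big)\le d_K(x,t).\tag{4}$$

We also need to vary the cone. Let $M\subset K$ be two such cones, with bases $B_M\subset B_K$ in the hyperplane $c_n=1$. For $s\in[0,1]$, let $M_s$ be the cone with base $(1-s)B_M+sB_K$. These cones increase from $M$ to $K$. The admissible vectors $c$ for $M_s$ are
$$c=\tau t\,b/\varphi(b),\qquad b=(1-s)b_0+sb_1,\quad b_0\in B_M,\ b_1\in B_K,\ \tau\ge1 .$$
By (3), locally in $(x,t,s)$ the minimization can be restricted to a fixed compact set of parameters $(y,b_0,b_1,\tau)$. Hence $d_{M_s}(x,t)$ is continuous in $(x,t,s)$. By uniqueness, so is $y_{M_s}(x,t)$ wherever $d_{M_s}(x,t)>0$.

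The difficulty lies where the distance vanishes. It is handled by the following statement.

**Lemma 7.** *Let $C$ satisfy* (R) *and have pointed closure. Let $A$ satisfy* (B)*, let $V=\operatorname{span}(A-A)$, and put $E=E(A|C)$. Let $K$ be a closed convex cone with $C\cap V\subset K\subset\overline C$ and $K\cap C\ne\{0\}$. For every set $\Omega\subset E\times(0,\infty)$ and every continuous $\varepsilon:\Omega\to(0,\infty)$ there is a continuous map $h:\Omega\to E$ with*
$$\operatorname{dist}\big(x-h(x,t),\Sigma(K,t)\big)\le d_K(x,t)+\varepsilon(x,t).\tag{5}$$
*If $K=\overline{C\cap V}$, one can take $h=y_K$ wherever $d_K>0$.*

We prove the lemma in Steps 3–5, by induction on $\dim A$. Put $M=\overline{C\cap V}$ if $C\cap V\ne\{0\}$. Otherwise let $M$ be a ray in $K\cap C$. In both cases $M\subset K$ and $E(A|M)\subset E$. We first construct a continuous map $g:\Omega\to E$ such that
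$$g=y_M\ \text{ where } d_M>0,\qquad \operatorname{dist}\big(x-g(x,t),\Sigma(M,t)\big)\le\varepsilon(x,t)\ \text{ where } d_M=0.\tag{6}$$
If $C\cap V=\{0\}$, then $M\cap V=\{0\}$. So $d_M>0$ everywhere, and we take $g=y_M$. This covers $\dim A=0$. In Steps 3 and 4 we may thus assume $M=\overline{C\cap V}\neq\{0\}$.

*Step 3: The facets.* For $x\in E$ put $D(x)=(x-A)\cap M$. This compact convex set meets $C$ only at $0$, so it misses $\operatorname{ri}M$. Hence the smallest face $G(x)$ of $M$ containing $D(x)$ is proper. It is either a ridge or a facet of $M$ in $V$.

For a facet $G$ of $M$ in $V$, define
$$\Omega_G=\{(x,t)\in\Omega:\ \varphi(c)>t\text{ for some }c\in D(x)\cap\operatorname{ri}G\}.$$
On $\Omega_G$ we have $G(x)=G$, so these sets are pairwise disjoint. Let $u\ne0$ be a linear form on $V$ which is nonnegative on $M$ and vanishes on $G$, and extend it to $\mathbb R^n$. Near a point of $\operatorname{ri}G$, the cone $M$ coincides with $V\cap\{u\ge0\}$. Let $F_G$ be the set of minimizers of $u$ on $A$.

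Take $(x,t)\in\Omega_G$ with a corresponding $c$, and put $y=x-c\in A$. If some $a\in A$ had $u(a)<u(y)$, then
$$x-\big(y+\mu(a-y)\big)=c+\mu(y-a)\in\operatorname{ri}M$$
for small $\mu>0$, contrary to $x\in E$. Thus $x,y\in F_G$.

If $x'\in E$ is close to $x$, then $x'-y$ is close to $c$ and $u(x'-y)\ge0$. So $x'-y\in D(x')$. As this vector is not in $\operatorname{ri}M$, it lies in $\operatorname{ri}G$. Consequently $\Omega_G$ is open in $\Omega$.

If $\Omega_G\neq\emptyset$, then $F_G$ is a lower subset of $A$ of smaller dimension, and it satisfies (B). Apply the induction hypothesis to $F_G$, the cone $M$, the set $\Omega_G$, and the function
$$\varepsilon_G=\min\{\varepsilon,\ \operatorname{dist}(\cdot,\Omega\setminus\Omega_G)\},$$
where the distance to the empty set is $+\infty$. The function $d_M$ formed with $F_G$ vanishes on $\Omega_G$, because $y\in F_G$. Using (2), we get a continuous map $h_G:\Omega_G\to E$ with
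$$\operatorname{dist}\big(x-h_G(x,t),\Sigma(M,t)\big)\le\varepsilon_G(x,t).\tag{7}$$

*Step 4: Gluing.* Let $Z$ be the set of $(x,t)\in\Omega$ which satisfy $d_M(x,t)=0$ and lie in no $\Omega_G$. We claim that for $(x,t)\in Z$ the nonempty set $D(x)\cap\Sigma(M,t)$ consists of one point $c$, and that $x-c\in E$. Note that if $\tilde c\in C$ and $x-c-\tilde c\in A$, then $c+\tilde c\in D(x)$.

Suppose $G(x)$ is a ridge. Two linearly independent vectors of $D(x)$ would generate a gap in $G(x)$. So, by (R), $D(x)$ is a segment $[0,c_0]$, and $\pm c_0\notin C$. Both assertions follow.

Suppose $G(x)$ is a facet. Since $(x,t)\notin\Omega_{G(x)}$, we have $\varphi\le t$ on $\operatorname{ri}D(x)$, hence on $D(x)$. The midpoint of two points of $D(x)\cap\Sigma(M,t)$ would violate this bound, and so would $c+\tilde c$ with $\tilde c\ne0$. The claim is proved.

Define $g=y_M$ on $\{d_M>0\}$, $g=h_G$ on $\Omega_G$, and $g(x,t)=x-c$ on $Z$. Then (6) holds, and continuity needs checking only at points of $Z$. Let $(x_k,t_k)\to(x,t)\in Z$ in $\Omega$. By (4) and (7),
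$$\operatorname{dist}\big(x_k-g(x_k,t_k),\Sigma(M,t_k)\big)\le d_M(x_k,t_k)+|(x_k,t_k)-(x,t)|\to0 .$$
So the sequence $g(x_k,t_k)$ is bounded, and each of its cluster points $y$ satisfies $x-y\in D(x)\cap\Sigma(M,t)$. By the claim, $y=g(x,t)$. Thus $g$ is continuous.

*Step 5: From $M$ to $K$.* For $(x,t)\in\Omega^+:=\Omega\cap\{d_M>0\}$ let
$$I(x,t)=\{\sigma\in[0,1]:\ 0<d_{M_\sigma}(x,t)<d_K(x,t)+\varepsilon(x,t)\}.$$
This is a nonempty interval, since $d_{M_\sigma}$ decreases continuously from $d_M$ to $d_K$.

Cover $\Omega^+$ by the open set $\{0<d_M<\varepsilon\}$, labelled $0$, and the open sets $\{d_M>\varepsilon/2,\ \sigma\in I(x,t)\}$, labelled $\sigma\in[0,1]$. Averaging the labels by a subordinate partition of unity gives a continuous function $s(x,t)\in I(x,t)$ which vanishes where $d_M\le\varepsilon/2$. Put
$$h=y_{M_{s(x,t)}}\ \text{ on }\Omega^+,\qquad h=g\ \text{ on }\{d_M<\varepsilon/2\}.$$
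These two open sets cover $\Omega$, and the definitions agree on their intersection. So $h$ is continuous. It takes values in $E$ and satisfies (5), by (4), (6) and $M\subset M_s\subset K$. If $K=M$, then $h=g$. Lemma 7 is proved.

*Step 6: The contraction.* Return to the situation of Step 1. Apply Lemma 7 with $V=\mathbb R^n$, $K=\overline C$, $\Omega=E\times(0,\infty)$ and $\varepsilon(x,t)=t$. Let $\rho$ be the maximal norm on $\Sigma(K,1)$. Then $d_K(x,t)\le\rho t$, so
$$|h(x,t)-x|\le(2\rho+1)t .$$
Hence $h$ extends continuously by $h(x,0)=x$.

For each $x\in A$, the set of $t$ with $d_K(x,t)>0$ is a nonempty interval unbounded above, by (3). The inequality is an open condition on $x$. A partition of unity therefore yields a continuous $T:A\to(0,\infty)$ with $d_K(x,T(x))>0$.

The map $r(x)=y_K(x,T(x))$ is continuous from $A$ into $E$; in particular $E\ne\emptyset$. The homotopy $h(x,\lambda T(x))$, $0\le\lambda\le1$, joins the identity of $E$ to $r|_E$. Since $A$ is convex, $r|_E$ is homotopic in $E$ to a constant. This proves (iii)⇒(i).

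## 3. Proof of Theorem 3: Necessity of (R)

The implication (i)⇒(ii) is trivial. It remains to prove (ii)⇒(iii).

*Step 1: Arcwise connectedness.* We need the following auxiliary fact:
$$\text{if }\overline C\text{ is pointed and (B) holds, then }E(A|C)\text{ is arcwise connected.}\tag{8}$$
Use induction on $\dim A$. Put $V=\operatorname{span}(A-A)$ and $M=\overline{C\cap V}$. If $M=\{0\}$, then $E(A|C)=A$.

Otherwise, $E(A|M)$ is a contractible subset of $E(A|C)$ by Section 2. For $x\in E(A|C)$, the compact lower set $S=A\cap(x-M)$ has smaller dimension than $A$, because $x-S$ misses $\operatorname{ri}M$. So $E(S|C)$ is an arcwise connected subset of $E(A|C)$. It contains both $x$ and the nonempty set $E(S|M)\subset E(A|M)$. This proves (8).

Now assume that (R) fails for a ridge $G$. Passing to the corresponding subspace, we may assume that $G$ is a face of $K=\overline C$ with $\dim G\le n-2$. Note that $G$ contains the lineality space $L$ of $K$.

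*Step 2: A ridge containing a line.* Suppose $L\ne\{0\}$. Since $C$ is pointed, $K\ne L$. Choose a linear form $u$ which vanishes on $L$ and is positive on $K\setminus L$. Choose $e_0\in L\setminus\{0\}$, $e_1\in\ker u\setminus L$ and $e_2\in\operatorname{ri}K$, and use coordinates $(z,w_1,w_2)$ in their span. After rescaling $e_1$, we have $w_2\ge3|w_1|$ on the part of $K$ in this span. Also, $e_2+\mathbb Re_0\subset C$.

With $Y$ from (1), let
$$A=\operatorname{conv}\{(z,s,s^2):(z,s)\in Y\}.$$
A point of $A$ with $w_2>w_1^2$ is dominated by any point of $A$ lying over $(w_1,w_1^2)$.

For $s\in[0,1]$, the form $w_2-2sw_1$ is nonnegative on the part of $K$ in our span. Its minimizers on $A$ are the points $(z,s,s^2)$ with $(z,s)\in Y$. They form a lower set, which is a point or a segment and so contains an efficient point. Thus $E(A|C)$ is homeomorphic to the graph of $\sin(1/s)$ together with a nonempty part of its limit segment. It is not arcwise connected, and (ii) fails.

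*Step 3: Coordinates at a gap.* In the remaining case $K$ is pointed and $G$ contains a gap $\Gamma$, which we may take closed. Replace $G$ by the smallest face containing $\Gamma$. This face is proper because $\Gamma$ misses $\operatorname{ri}K$.

Choose a linear form $u\geq 0$ on $K$ which vanishes on $G$ and is positive on $\operatorname{ri}K$. Take $e_2\in\operatorname{ri}K$ with $u(e_2)=1$, take $e_1\in\ker u\setminus\operatorname{span}G$, and put $P=\operatorname{span}\Gamma$.

The vectors $\pm e_1$ cannot both belong to $K+P$. Indeed, if $e_1\in k+P$ and $-e_1\in k'+P$ with $k,k'\in K$, then $k+k'\in K\cap P\subset G$. This gives $k\in G$ and $e_1\in\operatorname{span}G$. So we may assume $e_1\notin K+P$.

From now on we work in $P\oplus\mathbb Re_1\oplus\mathbb Re_2$, and write $C$ and $K$ for their intersections with this space. Choose coordinates $(z,w)=(z_1,z_2,w_1,w_2)$ adapted to the direct sum, with $\Gamma=\{(z,0):|z_1|\le4z_2\}$. Then
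$$\Gamma+(0,\infty)e_2\subset C,\qquad w_2\ge0\text{ on }K,\qquad (z,1,0)\notin K\ \text{ for all }z.\tag{9}$$

For every $\eta>0$ and all sufficiently small $\alpha>0$ there is $\zeta\in\mathbb R^2$ with
$$|\zeta|\le\eta\alpha,\qquad \langle\zeta,z\rangle-\alpha w_1+w_2\ge0\ \text{ on }K.\tag{10}$$
To see this, separate $K$ strictly from the compact disc $\{(z,1,0):|z|\le1/\eta\}$. After normalization we obtain a form $\langle\zeta',z\rangle-w_1+\gamma w_2$, nonnegative on $K$, with $|\zeta'|<\eta$. For $\alpha\gamma\le1$, multiply it by $\alpha$ and add $(1-\alpha\gamma)w_2$.

*Step 4: The set $A$.* For $k\ge0$ put $s_k=2^{-k}$ and $I_k=[s_{k+1},s_k]$, and let $m_k=3s_k/4$ be the midpoint of $I_k$. By (9) and (10) we can choose successively $\alpha_k>0$ and $\zeta_k$ such that
$$\alpha_0\le\tfrac12,\qquad \alpha_{k+1}\le\alpha_k/2,\qquad (0,0,1,\alpha_k)\notin K,\qquad |\zeta_k|\le\alpha_ks_k/64,$$
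and such that $v_k=\langle\zeta_k,z\rangle-\alpha_kw_1+w_2$ is nonnegative on $K$. Put $\delta_k=\alpha_ks_k/32$.

Let $f$ be the continuous convex function on $[0,1]$ with $f(0)=0$ and slope $\alpha_k$ on $I_k$. Let $A$ be the convex hull of the compact set formed by the following generators:

- the *crest* $\{(0,1,s,f(s)):0\le s\le1\}$;
- the points $a_k=((-1)^k,0,m_k,f(m_k)+\delta_k)$, $k\ge0$;
- the six points $(\pm1,0,w)$ with $w\in\{(0,0),(0,1),(1,1)\}$.

On $A$ we have $z_2\geq 0$, $|z_1|\le1-z_2$ and $w\in[0,1]^2$.

Let $l_k$ be the affine function equal to $f$ on $I_k$, and put $\psi_k=(w_2-l_k(w_1))/\delta_k$. On the crest, $\psi_k\ge0$, with equality exactly over $I_k$. Furthermore,
$$\psi_k(a_k)=1,\qquad \psi_k\ge2\ \text{ at all other generators with }z_2=0.\tag{11}$$
Indeed, for $s\le m_{k+1}$ we have
$$f(s)-l_k(s)\ge(\alpha_k-\alpha_{k+1})(s_{k+1}-s)\ge\alpha_ks_k/16=2\delta_k .$$
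For $k\geq1$ and $s\ge m_{k-1}$ we similarly have $f(s)-l_k(s)\ge\alpha_ks_k/2$. Finally, $1-l_k\ge1-f\ge\frac12$ on $[0,1]$.

Put $E=E(A|C)$. Up to an additive constant, $v_k$ equals $\delta_k\psi_k+\langle\zeta_k,z-(0,1)\rangle$. The last term vanishes on the crest and has modulus less than $\delta_k$ on $A$. By (11), the minimizers of $v_k$ on $A$ therefore form exactly the edge of the crest over $I_k$. This edge is a lower set, and neither of its two directions lies in $K$. Hence it is contained in $E$.

The set $\Delta=A\cap\{w_2=0\}$ is also lower. It is the triangle with vertices $p=(0,1,0,0)$ and $(\pm1,0,0,0)$. Since $p-\Delta\subset\Gamma$, we have $p\in E$. So the whole crest lies in $E$.

A point $(z,0,w_2)\in A$ with $w_2>0$ is dominated by $(z,0,0)\in\Delta$. Therefore
$$E_0:=E\cap\{w_1=0\}=E(\Delta|C),$$
and this set is arcwise connected by (8).

*Step 5: Oscillation.* We claim that
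$$x=(z,w)\in E,\quad w_1=m_k,\quad z_2>\tfrac12\quad\Longrightarrow\quad z_1=(-1)^k(1-z_2).\tag{12}$$
Put $\lambda=\psi_k(x)\ge0$ and $b_k=(0,1,m_k,f(m_k))$. We compare $x$ with a point $y\in A$ having the same $w$-coordinates.

If $\lambda>1$, take $y=((-1)^k,0,w)$, which lies between $a_k$ and $((-1)^k,0,m_k,1)\in A$. Since $|z_1-(-1)^k|\le2<4z_2$, we have $x-y\in\operatorname{ri}\Gamma$.

If $\lambda\le1$, take $y=(1-\lambda)b_k+\lambda a_k$. Write $x$ as a convex combination of generators, with weight $\mu_1$ on $a_k$ and total weight $\mu_2$ on the other generators with $z_2=0$. Then
$$z_2=1-\mu_1-\mu_2,\qquad |z_1-(-1)^k\mu_1|\le\mu_2,\qquad \lambda\ge\mu_1+2\mu_2 .$$
The second coordinate of $x-y$ is $\kappa=\lambda-\mu_1-\mu_2\ge\mu_2$. The first has modulus at most $\kappa+2\mu_2\le3\kappa$. If $\kappa=0$, then $x=y$ and the conclusion of (12) holds.

In all other cases we have found that $\lambda>0$ and $x-y\in\operatorname{ri}\Gamma$. Then, for small $\mu>0$,
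$$x-\big((1-\mu)y+\mu b_k\big)\in\Gamma+\mu\lambda\delta_ke_2\subset C\setminus\{0\},$$
contrary to $x\in E$. This proves (12).

It follows that
$$\text{a path in }E\cap\{\tfrac12<z_2<1\}\text{ which starts in }E_0\text{ stays in }E_0.\tag{13}$$
Otherwise some subpath, parametrized by $[0,1]$, has $w_1=0$ at time $0$ and $w_1>0$ afterwards. For large $k$, let $t_k$ be the first time at which $w_1=m_k$. Then $t_k\to0$. By (12), the values of $z_1$ at these times do not converge, which is impossible.

*Step 6: An essential loop.* We have $v_0(b_0)<v_0(p)$. Since $K$ is closed and pointed, a small perturbation $\ell$ of $v_0$ is positive on $K\setminus\{0\}$ and still satisfies $\ell(b_0)<\ell(p)$. Let $x'$ minimize $\ell$ on $\Delta$. Then $x'\in E_0$ and $\ell(x')<\ell(p)$.

Apply (8) to the lower set $A\cap\{\ell\le\max(\ell(b_0),\ell(x'))\}$. We obtain a path in $E\setminus\{p\}$ from $b_0$ to $x'$. Let $x''$ be its first point in $E_0$. Since $x''\in\Delta\setminus\{p\}$, we have $z_2(x'')<1$. By (13), it follows that $z_2(x'')\le\frac12$.

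Form a loop $\omega$ in $E$ by going from $p$ to $b_0$ along the crest, from $b_0$ to $x''$ along this path, and from $x''$ back to $p$ inside $E_0$. Define $\chi:E\to\mathbb R/\mathbb Z$ by
$$\chi=\max\{2z_2-1,0\}\bmod 1\ \text{ on }E_0,\qquad \chi=0\ \text{ on }E\setminus E_0 .$$
This map can be discontinuous only at points of $E_0\cap\{\frac12<z_2<1\}$.

Let $\sigma$ be a continuous map of a closed disc into $E$. If $\sigma$ sends a point to this exceptional set, then by (13) it sends a whole neighborhood into $E_0$. Hence $\chi\circ\sigma$ is continuous. But $\chi\circ\omega$ is zero on the first two parts of $\omega$ and winds once around the circle on the third. So $\omega$ does not extend over the disc, and $E$ is not simply connected. The proof of Theorem 3 is complete. ∎

## 4. Proof of Theorem 6

*Step 1: A function with contractible graph.* Give $N$ a complete Riemannian metric and fix $o\in N$. By the Hopf–Rinow theorem, for each $s\in N$ we can choose a shortest vector $\theta(s)\in T_oN$ with $\exp_o\theta(s)=s$.

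A proper initial part of a minimizing geodesic is the only minimizing geodesic between its endpoints. Hence $\theta(N)$ is star-shaped. The function $\theta$ may be discontinuous, but its graph is homeomorphic to $\theta(N)$, because $\exp_o$ is continuous. So the graph is contractible.

By stereographic projection we regard both $N$ and $\theta(N)$ as subsets of the unit sphere of $\mathbb R^{d+1}$.

*Step 2: The efficient set.* In coordinates $(\xi,\eta,w)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R^{d+1}$, put
$$A=\{|\xi|\le1-\eta,\ |w|\le\eta\},\qquad K=\{|\xi|\le2\eta,\ |w|\le\eta\}.$$
Let $C$ be the cone over the set
$$\{(\xi,1,s):\ |\xi|<2,\ |s|\le1,\ \text{ and }\langle\theta(s),\xi\rangle<-1\text{ if }s\in N\}.$$
This set is convex, since its fibers over $s$ are convex and the unit ball is strictly convex. Clearly $\overline C=K$. We claim that
$$E(A|C)=\{(\xi,0,0):|\xi|\le1\}\cup\{((1-\eta)\theta(s),\eta,\eta s):\ s\in N,\ 0<\eta\le1\}.\tag{14}$$

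Points with $\eta=0$ are efficient, because $\eta>0$ on $C\setminus\{0\}$. Let $x=(\xi,\eta,\eta s)\in A$ with $\eta>0$. If $s\notin N$, then $x$ is dominated by $(\xi,0,0)$.

Let $s\in N$. The form $\eta-\langle s,w\rangle$ is nonnegative on $A$ and on $C$, and it vanishes at $x$. So any $c\in C\setminus\{0\}$ with $x-c\in A$ is a positive multiple of some $(\xi',1,s)$. The form $\nu=\langle\theta(s),\xi\rangle+\eta$ is then negative at $c$. Since $\nu\le1$ on $A$, the point $x$ is efficient if $\nu(x)=1$, that is, if $\xi=(1-\eta)\theta(s)$.

If $\nu(x)<1$, choose $\lambda\in(\frac12,1)$ with $\langle\theta(s),\xi\rangle<\lambda(1-\eta)$. Then $c=(-\theta(s),\lambda,\lambda s)\in C$, and $x-\mu c\in A$ for small $\mu>0$. This proves (14).

*Step 3: The homotopy type.* Let $U$ and $W$ be the open parts of $E(A|C)$ where $\eta<1$ and $\eta>0$, respectively. Slide points along the segments in (14) by
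$$(\xi,\eta,w)\mapsto\Big(\frac{1-\eta'}{1-\eta}\,\xi,\ \eta',\ \frac{\eta'}{\eta}\,w\Big).$$
On $U$ take $\eta'=\tau\eta$, and on $W$ take $1-\eta'=\tau(1-\eta)$, where $\tau$ decreases from $1$ to $0$. In each case one fraction equals $\tau$ and the other has nonzero denominator, so the motion is continuous.

Thus $U$ deformation retracts onto a ball, and $W$ onto a copy of $N$. The set $U\cap W$ is homeomorphic to the product of the graph of $\theta$ with $(0,1)$, so it is contractible. Hence the inclusion $U\cap W\to U$ is a homotopy equivalence.

An open cover of a metric space is numerable, so $E(A|C)$ is homotopy equivalent to the double mapping cylinder of $U\leftarrow U\cap W\to W$ [2, Section 4.2]. It is therefore homotopy equivalent to $W$, and so to $N$.

Finally, a connected finite complex is homotopy equivalent to an open regular neighborhood of itself in some $\mathbb R^d$. ∎

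## 5. Concluding Remarks

The number four in Theorem 3(ii) cannot be lowered. The cone $C=\operatorname{int}\mathbb R^4_+\cup\{0\}$ violates (R), but its section by any subspace of dimension at most three satisfies (R) in that subspace. So all nonempty compact convex sets of dimension at most three have contractible efficient sets with respect to it.

Unlike in Theorem 1, the closure in (B) cannot be omitted when $n\ge3$. Take
$$C=\operatorname{int}\mathbb R^3_+\cup\{0\},\qquad A=\{x\in\mathbb R^3:\ x_1\ge0,\ x_2\ge0,\ x_1+x_2\ge e^{x_3}\}.$$
Here (R) holds, and $A\cap(a-C)=\{a\}$ for every efficient point $a$. Yet $E(A|C)=A\cap\{x_1x_2=0\}$ is disconnected.

## References

1. G. R. Bitran and T. L. Magnanti, The structure of admissible points with respect to cone dominance, *J. Optim. Theory Appl.* **29** (1979) 573–614.
2. T. tom Dieck, *Algebraic Topology*, European Mathematical Society, Zürich, 2008.
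3. N. Q. Huy, Topology of the efficient sets of convex sets in $\mathbb R^2$, *Vietnam J. Math.* **31** (2003) 45–55.
4. N. Q. Huy, T. D. Phuong, and N. D. Yen, On the contractibility of the efficient and weakly efficient sets in $\mathbb R^2$. In P. Daniele, F. Giannessi, and A. Maugeri (Eds.), *Equilibrium Problems and Variational Models*, Kluwer, 2002, 289–303.
5. D. T. Luc, Structure of the efficient point set, *Proc. Amer. Math. Soc.* **95** (1985) 433–440.
6. D. T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems **319**, Springer-Verlag, Berlin, 1989.
7. B. Peleg, Topological properties of the efficient point set, *Proc. Amer. Math. Soc.* **35** (1972) 531–536.
8. H. X. Phu, On efficient sets in $\mathbb R^2$, *Vietnam J. Math.* **33** (2005) 463–468.
9. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
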